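# Line search below the gradient noise level, and the price of restarting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexity bounds for noisy line search methods stop at an accuracy comparable to the error in the gradient. We ask whether this limit is real when the errors are random and symmetric, and whether it comes from the line search or from the restart condition that safeguards the directions. We show that relaxed Armijo backtracking has no such limit. With one gradient estimate per iteration, it reaches an accuracy determined by the function noise alone, however large or heavy-tailed the gradient errors are. Its complexity is that of the stochastic gradient method with the variance replaced by a harmonic mean, and we give a matching lower bound for all algorithms. Restarting on the length of the direction brings the limit back, and can make a convergent method diverge on a convex function. A restart condition based on function values avoids this failure for arbitrary search directions.

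## 1 Introduction

Line search methods are commonly adapted to noisy problems by adding a multiple of the function noise level $\epsilon_f$ to the Armijo condition [4, 5]. Berahas, O'Neill and Royer [7] combine this relaxation with a restart condition from [9], which replaces a direction by the negative gradient estimate if it is too long or gives too little descent. They obtain complexity bounds for conjugate gradient and quasi-Newton directions, at an accuracy that is never smaller than the gradient noise level $\epsilon_g$. Their analysis allows adversarial errors, whereas their experiments add uniform random errors. Does the framework average out such errors, and does restarting help or hinder it?

Existing analyses do not answer this question. To reach accuracy $\epsilon$, stochastic line and step search methods need gradient errors of order $\epsilon$, or small relative to the gradient, with some fixed probability [5, 11, 13]; see [6] for a review of such oracle models. Scheinberg and Xie [14] allow this probability to be below one half, but progress still comes from the accurate estimates. Other approaches rely on interpolation [15] or on step sizes that are forced to decay [16]. In a separate line of work, symmetry of the noise yields $O(\epsilon^{-4})$ bounds, without moment assumptions, for clipped and other nonlinear stochastic gradient methods with prescribed step sizes [2, 10]. Our pairing of an error $e$ with $-e$ comes from that literature, in particular from Chen, Wu and Hong [10]. Lapucci and Pucci [12] observed, for over-parametrized models, that dependence between directions and gradient estimates has to be controlled.

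In this work, we show that under symmetric errors the line search of [7] reaches $\|\nabla\phi\|\le\epsilon$ with $\epsilon$ of order $\sqrt{L\epsilon_f}$, where $L$ is the Lipschitz constant of the gradient of the objective $\phi$. This holds even if *every* gradient error is far larger than $\epsilon$. The method takes $O(L\Delta\nu^2\epsilon^{-4})$ iterations, where $\Delta$ is the initial optimality gap and $\nu^2$ is a regularized harmonic mean of the squared gradient error. It uses neither $L$ nor any information on the size of the gradient errors. In contrast, the restart condition of [7] can destroy this property for every parameter choice that does not force a restart at all iterations. Our noise model is not comparable to that of [14]: we need symmetry and bounded function errors, but no accurate gradients.

Section 2 presents the algorithm, and Section 3 contains its analysis. Section 4 gives the counterexamples and lower bounds, and Section 5 concludes.

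## 2 Problem and algorithm

We minimize a smooth, possibly nonconvex function $\phi:\mathbb R^n\to\mathbb R$ using estimates $f$ of its values and $g$ of its gradient. Norms are Euclidean. The quantity of interest is
$$T_\epsilon:=\min\{k:\|\nabla\phi(x_k)\|\le\epsilon\}.$$

### 2.1 Algorithmic framework

Let $\eta\in(0,\frac12]$ and $\rho\in(0,1)$. Given a direction $d_k$, the line search of [7] takes the first $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ such that
$$f(x_k+\alpha_kd_k)<f(x_k)+\eta\alpha_kg_k^Td_k+2\epsilon_f. \tag{2.1}$$
The method of [7] starts with $d_0=-g_0$. It replaces a later direction $d_k$ by $-g_k$ whenever
$$g_k^Td_k\ge-\sigma\|g_k\|^{1+p}\quad\text{or}\quad\|d_k\|\ge\kappa\|g_k\|^{(1+p)/2}, \tag{2.2}$$
where $p\ge0$, $\sigma\in(0,1]$ and $\kappa\ge1$. We keep (2.1) and change the restart condition.

**Algorithm 1.** Given $x_0,\eta,\rho,\epsilon_f$, repeat for $k=0,1,\dots$

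1. Take a stored or new estimate $f(x_k)$, and choose a symmetric matrix $H_k\succ0$.
2. Draw a gradient estimate $g_k$.
3. Optionally, compute a candidate $z_k$ by any procedure. If $f(z_k)\le f(x_k)-10\epsilon_f$, set $x_{k+1}=z_k$.
4. If no candidate was accepted, restart: set $d_k=-H_kg_k$, compute $\alpha_k$ by (2.1), and set $x_{k+1}=x_k+\alpha_kd_k$.

### 2.2 Algorithmic instances

**Gradient descent.** With $H_k=I$ and no candidates, Algorithm 1 is exactly the gradient descent instance of [7]. To see the mechanism, let $\phi$ be linear with gradient $u$, and let $g=u+e$ and $\eta=\frac12$. Up to the function errors, (2.1) reads
$$\tfrac{\alpha}{2}\left(\|e\|^2-\|u\|^2\right)<2\epsilon_f.$$
The accepted step does not depend on the sign of $e$, and for large errors it is of order $\epsilon_f/\|e\|^2$. The line search thus weights each estimate by the inverse of its own squared error, without observing that error.

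**Conjugate gradient and quasi-Newton methods.** Any step of these methods can serve as the candidate $z_k$, much like the search step in direct search [3]. A quasi-Newton matrix with bounded spectrum can also serve as $H_k$, provided that it is formed before $g_k$ is drawn.

## 3 Complexity analysis

Section 3.1 compares the two line searches produced by opposite gradient errors. Section 3.2 turns this comparison into complexity bounds.

### 3.1 Assumptions and decrease guarantees

Let $\mathcal F_k$ denote the history up to the end of Step 1 of iteration $k$.

**Assumption 3.1.** The gradient of $\phi$ is $L$-Lipschitz, and $\Delta:=\phi(x_0)-\inf\phi$ is finite.

**Assumption 3.2.** There are constants $0\le\delta_f<\epsilon_f$ and $M\ge2$ such that each evaluation returns $f(x)=\phi(x)+\xi+\zeta$. Here $\xi$ is drawn, independently of the past, from a fixed law on $[-(\epsilon_f-\delta_f),\epsilon_f-\delta_f]$ with density at most $M/(4\epsilon_f)$. The term $\zeta$ is arbitrary subject to $|\zeta|\le\delta_f$.

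**Assumption 3.3.** We have $g_k=\nabla\phi(x_k)+e_k+b_k$, where $e_k$ and $-e_k$ have the same law given $\mathcal F_k$. The term $b_k$ is arbitrary subject to $\|b_k\|\le\delta_g$, and may depend on $e_k$.

**Assumption 3.4.** There are $\lambda>0$ and $\chi\ge1$ with $(\lambda/\chi)I\preceq H_k\preceq\lambda I$ for all $k$.

Each error thus has a random part and an adversarial part, and $|f-\phi|\le\epsilon_f$ always holds. Uniform function noise corresponds to $\delta_f=0$ and $M=2$. Purely adversarial function errors are treated in Corollary 3.2. No moment of $e_k$ is assumed to exist.

In the next two lemmas, Assumption 3.2 holds and $\nabla\phi$ is $\ell$-Lipschitz. We fix a point $x$ and the value $f(x)$, and write $u=\nabla\phi(x)$ and $r=4\epsilon_f$. For a fixed estimate $g$ and the direction $-g$, define
$$R(\alpha):=\phi(x-\alpha g)-\phi(x)+\eta\alpha\|g\|^2=\alpha A(g)+q(\alpha),$$
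where
$$A(g):=\eta\|g\|^2-u^Tg,\qquad |q(\alpha)|\le\tfrac\ell2\alpha^2\|g\|^2.$$
If $\xi_j,\zeta_j$ are the errors at the trial step $\rho^j$, condition (2.1) becomes
$$R(\rho^j)<t_j-\zeta_j,\qquad t_j:=f(x)-\phi(x)+2\epsilon_f-\xi_j. \tag{3.1}$$
The $t_j$ are independent, lie in $[\delta_f,r-\delta_f]$, and have density at most $M/r$. We write $[y]_+=\max\{y,0\}$.

**Lemma 3.1.** *(i) Trial $j$ can be rejected only if $t_j\le R(\rho^j)+\delta_f$. This event has probability $\pi_j\le M[R(\rho^j)]_+/r$.*

*(ii) The expected number of trials is at most $3+\log_{1/\rho}(1+2\ell+2M\|g-u\|^2/r)$.*

*(iii) The accepted step $\alpha$ gives a decrease $D:=\phi(x)-\phi(x-\alpha g)>\eta\alpha\|g\|^2-r$.*

**Proof.** Part (i) follows from (3.1), the bound $t_j\ge\delta_f$ and the density bound. If $\ell\alpha\le\frac12$, then
$$R(\alpha)\le\alpha\left(\tfrac34\|g\|^2-u^Tg\right)=\alpha\left((g-u)^Tg-\tfrac14\|g\|^2\right)\le\alpha\|g-u\|^2.$$
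Hence $\pi_j\le\frac12$ once $\rho^{-j}\ge1+2\ell+2M\|g-u\|^2/r$, and independence gives (ii). Finally, acceptance implies $R(\alpha)<r$, which is (iii). ∎

A single line search may increase $\phi$. We now show that two line searches with opposite errors make progress together. For $\theta\in(0,\frac1{10}]$, we measure progress by the nondecreasing function
$$\psi(D):=\hat D-\theta\hat D^2/r,\qquad \hat D:=\min\{D,2r\}.$$
The truncation will account for the candidates, and the quadratic term will give a high-probability bound.

**Lemma 3.2.** *There are $\theta\in(0,\frac1{10}]$ and $c_1,C_1>0$, depending only on $(\eta,\rho,M)$, with the following property. Let $e\in\mathbb R^n$ and $g^\pm=u\pm e+b^\pm$, and set*
$$U=\|u\|,\qquad\Gamma^2=U^2+\|e\|^2,\qquad w=\min\{1,r/\Gamma^2\}.$$
*Suppose that $\ell r\le\theta U^2$ and $\|b^\pm\|\le\theta U$. Run the line search for $g^+$ and for $g^-$, with the same $(t_j)$ and arbitrary $|\zeta_j^\pm|\le\delta_f$. Then the decreases $D^\pm$ satisfy*
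$$\mathbb E\left[\psi(D^+)+\psi(D^-)\right]\ge c_1wU^2-C_1\delta_f^2/r.$$

**Proof.** Let $\alpha^\pm$ be the accepted steps, and let $S=\psi(D^+)+\psi(D^-)$. Superscripts $\pm$ refer to the two searches, and $\pi_j$ refers to the search for $g^+$. Put
$$K_0=\frac{12}\eta,\qquad\gamma=\frac{\rho}{32MK_0},\qquad K=\frac3{\eta\gamma^2}\ge K_0,\qquad c_1=\frac{\rho}{48M}.$$
The letter $C$ denotes constants that depend only on $(\eta,\rho,M)$, and not on $\theta$. We repeatedly use $wU^2\le w\Gamma^2\le r$.

*Basic estimates.* Exchanging the two searches if necessary, assume that $u^Te\ge0$. Then $\|g^\pm\|\le2\Gamma$ and $\|g^+\|\ge\Gamma/2$. The numbers $G^\pm=u^Tg^\pm$ satisfy
$$G^+\ge U^2/2,\qquad G^++G^-\ge U^2/2,\qquad|G^\pm|\le2U\Gamma. \tag{3.2}$$
Since $\eta\le\frac12$, we have $A(u+e)-A(u-e)=(4\eta-2)u^Te\le0$. The function $A$ is $3\Gamma$-Lipschitz on the ball of radius $2\Gamma$ about the origin. Therefore
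$$A(g^+)-A(g^-)\le6\theta U\Gamma,\qquad|q^\pm(\alpha)|\le2\ell\alpha^2\Gamma^2\le2\theta\alpha^2U^2/w. \tag{3.3}$$
By Lemma 3.1(iii), $D^\pm>-r$. It follows that
$$S\ge-3r\ \text{ always},\qquad S\ge(1-5\theta)r\ge r/2\ \text{ if }\max\{D^+,D^-\}\ge2r. \tag{3.4}$$

*Case 1: $\Gamma^2\ge K_0r$ and $\|g^-\|\le\gamma\Gamma$.* Here $w\Gamma^2=r$ and $K_0w\le1$, so some trial step $\rho^j$ lies in $[K_0w,K_0w/\rho)$. We have $A(g^-)\le2\gamma\Gamma^2$, so (3.3) gives
$$R^+(\rho^j)\le(2K_0\gamma/\rho+C\theta)r.$$
Thus $\pi_j\le\frac1{16}+C\theta\le\frac18$ for small $\theta$. With probability at least $\frac78$ we therefore have $\alpha^+\ge K_0w$, in which case $D^+>\eta K_0w\Gamma^2/4-r=2r$. By (3.4),
$$\mathbb ES\ge\tfrac7{16}r-\tfrac38r=\tfrac{r}{16}\ge c_1wU^2.$$

*Case 2: all other situations.* Let $E$ be the event $\max\{D^+,D^-\}<2r$. We claim that $\alpha^\pm\le Kw$ on $E$. If $\Gamma^2<K_0r$, this holds because $Kw\ge1$. Otherwise $w\Gamma^2=r$ and $\|g^\pm\|\ge\gamma\Gamma$, so Lemma 3.1(iii) gives $\eta\alpha^\pm\gamma^2\Gamma^2<3r$, which is the claim.

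Now $D^\pm=\alpha^\pm G^\pm-q^\pm(\alpha^\pm)$. On $E$, (3.2) and (3.3) give $|q^\pm(\alpha^\pm)|\le C\theta wU^2$ and $|D^\pm|\le CwU\Gamma$. In particular $\theta(D^\pm)^2/r\le C\theta wU^2$, so
$$S\ge\alpha^+G^++\alpha^-G^--C\theta wU^2\quad\text{on }E.$$
If $\alpha^+\ge\alpha^-$, then
$$\alpha^+G^++\alpha^-G^-=(\alpha^+-\alpha^-)G^++\alpha^-(G^++G^-)\ge\alpha^+U^2/2.$$
On the event $B=\{\alpha^+<\alpha^-\le Kw\}$, the same sum is at least $\alpha^+U^2/2-2KwU\Gamma$. Outside $E$, (3.4) gives $S\ge wU^2/2$. Hence, in every outcome,
$$S\ge\tfrac12\min\{\alpha^+,w\}U^2-C\theta wU^2-2KwU\Gamma\,\mathbf 1_B. \tag{3.5}$$

Take $\theta\le\rho/(2K)$. Since $A(g^+)\le2\Gamma^2$, (3.3) gives $R^+(\alpha)\le3\alpha\Gamma^2$ for $\alpha\le Kw/\rho$. Consequently
$$\pi_j\le3M\rho^j/w\qquad\text{whenever }\rho^j\le Kw/\rho. \tag{3.6}$$
The trial step in $(\rho w/(6M),w/(6M)]$ thus has $\pi_j\le\frac12$, and so
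$$\mathbb E\min\{\alpha^+,w\}\ge\frac{\rho w}{12M}=4c_1w. \tag{3.7}$$

It remains to bound $\mathbb P(B)$. Suppose that $\alpha^+<\alpha^-=\rho^j\le Kw$. Trial $j$ is then rejected for $g^+$ and accepted for $g^-$, so
$$R^-(\rho^j)-\delta_f<t_j\le R^+(\rho^j)+\delta_f.$$
By (3.3), this deterministic interval has length at most $C\theta wU\Gamma+2\delta_f$. If $j\ge1$, trial $j-1$ was also rejected for $g^+$, so $t_{j-1}\le R^+(\rho^{j-1})+\delta_f$. Set $\pi_{-1}=1$. Independence and the geometric bound (3.6) give
$$\mathbb P(B)\le\frac Mr\left(C\theta wU\Gamma+2\delta_f\right)\sum_{j:\,\rho^j\le Kw}\pi_{j-1}\le\frac Cr\left(\theta wU\Gamma+\delta_f\right).$$
Using $w\Gamma^2\le r$ and then Young's inequality,
$$2KwU\Gamma\,\mathbb P(B)\le C\theta wU^2+C\sqrt{wU^2}\,\frac{\delta_f}{\sqrt r}\le\left(C\theta+\frac{c_1}2\right)wU^2+C_1\frac{\delta_f^2}r.$$
Together with (3.5) and (3.7), this yields $\mathbb ES\ge(\frac32c_1-C\theta)wU^2-C_1\delta_f^2/r$. The result follows for $\theta$ small enough. ∎

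### 3.2 Main results

For a target $\epsilon>0$, let $\nu>0$ be any number such that
$$\mathbb E\left[\frac1{\epsilon_f/\lambda+\epsilon^2+\|e_k\|^2}\,\middle|\,\mathcal F_k\right]\ge\frac1{\nu^2}\qquad\text{for all }k. \tag{3.8}$$
If $\mathbb E[\|e_k\|^2\mid\mathcal F_k]\le s^2$, Jensen's inequality allows $\nu^2=\epsilon_f/\lambda+\epsilon^2+s^2$. If we only know that $\mathbb P(\|e_k\|\le s\mid\mathcal F_k)\ge\tau$, the same value divided by $\tau$ is admissible.

**Theorem 3.1.** *There is $C_*\ge1$, depending only on $(\eta,\rho,M)$, with the following property. Let Assumptions 3.1–3.4 and (3.8) hold, and suppose that*
$$\epsilon\ge C_*\sqrt\chi\,\max\left\{\sqrt{L\epsilon_f},\ \delta_g,\ \nu\,\frac{\delta_f}{\epsilon_f}\right\}. \tag{3.9}$$
*Then, for any choice of candidates, Algorithm 1 satisfies*
$$\mathbb ET_\epsilon\le C_*\chi\,\frac{\nu^2}{\epsilon^2}\,\frac\Delta{\epsilon_f}.$$
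*Moreover, for every $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$T_\epsilon\le C_*\chi\,\frac{\nu^2}{\epsilon^2}\left(\frac\Delta{\epsilon_f}+\log\frac1\beta\right).$$

**Proof.** Condition on $\mathcal F_k$, on the event $k<T_\epsilon$, and let $D_k=\phi(x_k)-\phi(x_{k+1})$. Step 4 is the line search of Section 3.1 for the function $y\mapsto\phi(x_k+H_k^{1/2}y)$ at $y=0$, with estimate $H_k^{1/2}g_k$. In these variables,
$$\ell=L\lambda,\qquad U^2\ge\lambda\epsilon^2/\chi,\qquad\|e\|^2\le\lambda\|e_k\|^2,\qquad\|b\|\le\sqrt\lambda\,\delta_g.$$
For large $C_*$, condition (3.9) implies the hypotheses of Lemma 3.2. In addition,
$$wU^2\ge\frac{rU^2}{r+U^2+\lambda\|e_k\|^2}\ge\frac{\epsilon_f\,\epsilon^2}{\chi\left(\epsilon_f/\lambda+\epsilon^2+\|e_k\|^2\right)}.$$

If a candidate is accepted, then $D_k\ge8\epsilon_f=2r$, so $\psi(D_k)$ takes the maximal value of $\psi$. For a lower bound on $\psi(D_k)$, we may therefore replace an accepted candidate by a fictitious line search.

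Consider the conditional laws of the iteration given two opposite values of $e_k$. The variables $\xi_j$ of the line search are independent of everything that precedes them, so the two laws can be coupled with the same $(t_j)$. Apply Lemma 3.2 conditionally on $b^\pm$, and average using the symmetry of $e_k$. For large $C_*$, (3.8) and (3.9) give
$$\mathbb E[\psi(D_k)\mid\mathcal F_k]\ge\frac12\left(\frac{c_1\epsilon_f\epsilon^2}{\chi\nu^2}-\frac{C_1\delta_f^2}{r}\right)\ge m:=\frac{c_1\epsilon_f\epsilon^2}{4\chi\nu^2}.$$

Since $\exp(-y)\le1-y+y^2$ for $y\ge-1$, we have
$$\exp(-\theta D_k/r)\le\exp(-\theta\hat D_k/r)\le1-\theta\psi(D_k)/r.$$
Hence $\exp\big(\frac\theta r\sum_{k<\min\{N,T_\epsilon\}}(m-D_k)\big)$ is a supermartingale in $N$. The partial sums of the $D_k$ are at most $\Delta$, so monotone convergence gives
$$\mathbb E\exp\left(\theta(mT_\epsilon-\Delta)/r\right)\le1.$$
Jensen's inequality yields $\mathbb ET_\epsilon\le\Delta/m$. Markov's inequality yields $mT_\epsilon\le\Delta+(r/\theta)\log(1/\beta)$ with probability at least $1-\beta$. ∎

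When $\delta_f=\delta_g=0$, the gradient noise is absent from (3.9). For $H_k=I$ and $\epsilon=C_*\sqrt{L\epsilon_f}$, we obtain $\mathbb ET_\epsilon=O(L\Delta\nu^2\epsilon^{-4})$. We have not tried to make $C_*$ small.

A logarithmic moment suffices to bound the number of function evaluations as well.

**Corollary 3.1.** *In the setting of Theorem 3.1, suppose that for all $k$*
$$\mathbb E\left[\log_{1/\rho}\left(1+2L\lambda+M\lambda\|e_k+b_k\|^2/\epsilon_f\right)\,\middle|\,\mathcal F_k\right]\le J.$$
*Then the expected number of line search trials before iteration $T_\epsilon$ is at most $(3+J)\,\mathbb ET_\epsilon$.*

**Proof.** Apply Lemma 3.1(ii) in the scaled variables and sum over $k$, using $\{k<T_\epsilon\}\in\mathcal F_k$. ∎

The randomness in Assumption 3.2 can be supplied by the algorithm. This covers the adversarial function errors of [7].

**Corollary 3.2.** *There is $C$, depending only on $(\eta,\rho)$, with the following property. Let Assumptions 3.1 and 3.3 hold with $L\ge1$ and $\mathbb P(\|e_k\|\le\epsilon_g\mid\mathcal F_k)\ge\frac12$. Let the function errors be arbitrary and bounded by $\delta_f$, and let $\epsilon>0$ satisfy*
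$$\epsilon\ge C\max\left\{\sqrt{L\delta_f},\ \delta_g,\ (L\delta_f\epsilon_g)^{1/3}\right\}.$$
*Set $\epsilon_f=\epsilon^2/(C_*^2L)$, with $C_*$ taken for $M=4$. Add independent uniform noise of half-width $\epsilon_f-\delta_f$ to each function value. Then Algorithm 1 with $H_k=I$ satisfies*
$$\mathbb ET_\epsilon\le CL\Delta\left(\epsilon^{-2}+\epsilon_g^2\epsilon^{-4}\right).$$

**Proof.** For large $C$ we have $\epsilon_f\ge2\delta_f$, so Assumption 3.2 holds with $M=4$. Since $\epsilon_f\le\epsilon^2$, we may take $\nu=2(\epsilon+\epsilon_g)$. The first two requirements in (3.9) hold by construction. The third reads $\epsilon^3\ge2C_*^3L\delta_f(\epsilon+\epsilon_g)$, which holds for large $C$. Theorem 3.1 gives the bound. ∎

## 4 Worst-case examples

We now show that condition (2.2) cannot replace Step 3, and that Theorem 3.1 is sharp in both accuracy and cost.

### 4.1 Setup

For a unit vector $a$ and numbers $\epsilon,L>0$, define the Huber function
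$$\phi_{a,\epsilon}(x)=\begin{cases}\frac L2(a^Tx)^2,&|a^Tx|\le\epsilon/L,\\[2pt] \epsilon|a^Tx|-\frac{\epsilon^2}{2L},&\text{otherwise.}\end{cases}$$
It is convex and nonnegative, and its gradient is $L$-Lipschitz. We say that a method *diverges at level $\epsilon$* if, for every $L>0$ and $\beta\in(0,1)$, there is a starting point from which, with probability at least $1-\beta$,
$$\|\nabla\phi_{a,\epsilon}(x_k)\|=\epsilon\ \text{ for all }k\qquad\text{and}\qquad\phi_{a,\epsilon}(x_k)\to+\infty.$$

**Lemma 4.1.** *Run a line search method on the linear function $\epsilon a^Tx$. Suppose that its directions are uniformly bounded, that the law of its steps does not depend on $x_0$, and that $\mathbb E[a^T(x_{k+1}-x_k)\mid\mathcal F_k]\ge m$ for a constant $m>0$ and all $k\ge1$. Then the method diverges at level $\epsilon$.*

**Proof.** By the strong law for martingales with bounded increments, $a^T(x_k-x_0)\to+\infty$ almost surely. Its infimum over $k$ is therefore almost surely finite. If $a^Tx_0$ is large enough, then with probability at least $1-\beta$ all iterates and trial points satisfy $a^Tx>\epsilon/L$. In that region $\phi_{a,\epsilon}$ differs from the linear function by a constant, so the two runs coincide. ∎

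### 4.2 The effect of the restart condition

We fix a noise level $\epsilon_g>0$ such that
$$\sigma\epsilon_g^{(p-1)/2}<\kappa. \tag{4.1}$$
If (4.1) fails, the Cauchy–Schwarz inequality shows that (2.2) rejects every direction when $\|g_k\|=\epsilon_g$. A level satisfying (4.1) exists unless $p=\sigma=\kappa=1$, in which case the method of [7] is gradient descent.

**Theorem 4.1.** *Fix $\eta,\rho,p,\sigma,\kappa$ and $\epsilon_g$ satisfying (4.1). In $\mathbb R^2$, let the gradient errors be $\pm(\epsilon_g,0)$ with independent fair signs, and let the function errors be independent and uniform on $[-\epsilon_f,\epsilon_f]$. There are a matrix $H\succ0$ with condition number at most $3$ and a number $\epsilon_0>0$ such that, for every $\epsilon_f>0$, the method with directions $-Hg_k$ and restart condition (2.2) diverges at level $\epsilon_0$. When $p=1$, $\epsilon_0$ can be taken proportional to $\epsilon_g$.*

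By Theorem 3.1, the same directions *without* (2.2) almost surely reach accuracy $C_*\sqrt{3L\epsilon_f}$, which tends to zero with $\epsilon_f$.

**Proof.** Put $\sigma_0=\sigma\epsilon_g^{p-1}$ and $\kappa_0=\kappa\epsilon_g^{(p-1)/2}$, so that $\sigma_0<\kappa_0$. Choose $h_1>\sigma_0$ and $0<h_2\le h_1/2$ with $h_1^2+h_2^2=\kappa_0^2$, and let
$$H=\begin{pmatrix}h_1&h_2\\h_2&h_1\end{pmatrix},\qquad a=(0,1).$$
On the linear function $\epsilon a^Tx$, the two possible estimates are $g^\pm=(\pm\epsilon_g,\epsilon)$. As $\epsilon\to0$,
$$\|Hg^\pm\|^2-\kappa^2\|g^\pm\|^{1+p}=\pm4h_1h_2\epsilon_g\epsilon+O(\epsilon^2),$$
$$(g^\pm)^THg^\pm-\sigma\|g^\pm\|^{1+p}\to(h_1-\sigma_0)\epsilon_g^2>0.$$
For small $\epsilon$, the estimate $g^+$ therefore triggers a restart and $g^-$ does not. The directions $d^+=-g^+$ and $d^-=-Hg^-$ satisfy
$$a^Td^+=-\epsilon,\qquad a^Td^-=h_2\epsilon_g-h_1\epsilon\ge h_2\epsilon_g/2.$$

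Condition (2.1) reads $\alpha A^\pm<t_j$, where $A^\pm=(\epsilon a-\eta g^\pm)^Td^\pm$. As $\epsilon\to0$, we have $A^+\to\eta\epsilon_g^2$ and $A^-\to\eta h_1\epsilon_g^2$. Thus there are constants $0<A_1\le1\le A_2$ with $A^\pm/\epsilon_g^2\in[A_1,A_2]$ for all small $\epsilon$.

Let $w=\min\{1,\epsilon_f/\epsilon_g^2\}$. Since $t_j\le4\epsilon_f$, we have $\alpha^+\le4w/A_1$. Since $t_j\ge0$ has density at most $1/(2\epsilon_f)$, the trial step in $(\rho w/A_2,w/A_2]$ is rejected with probability at most $\frac12$. Hence $\mathbb E[\alpha^-\mid\mathcal F_k]\ge\rho w/(2A_2)$, and
$$\mathbb E[a^T(x_{k+1}-x_k)\mid\mathcal F_k]\ge\frac w2\left(\frac{\rho h_2\epsilon_g}{4A_2}-\frac{4\epsilon}{A_1}\right).$$
This is positive for a small $\epsilon=\epsilon_0$ that does not depend on $\epsilon_f$, and Lemma 4.1 applies. When $p=1$, the matrix $H$ does not depend on $\epsilon_g$, and every smallness requirement involves only $\epsilon/\epsilon_g$. ∎

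**Remark 4.1.** The failure also occurs with uniform gradient noise. Let $e_k$ be uniform on $[-1,1]^2$, and take $p=1$, $\sigma<1$ and $\kappa\ge100$. Put $v=(\sin\frac\pi8,\cos\frac\pi8)$ and $H=I+\Lambda vv^T$, where $\Lambda>0$ solves $(2\Lambda+\Lambda^2)v_1^2=\kappa^2-1$. Then $\Lambda\ge99$.

The direction $-Hg$ is kept exactly when $|v^Tg|<v_1\|g\|$, that is, when $g$ has slope in $(-1,0)$. Take $a=(1,0)$, so that $g$ is uniform on $[-1+\epsilon,1+\epsilon]\times[-1,1]$. The function $(v^Tg)\mathbf 1_{\rm kept}$ is odd, so only the strip $[1-\epsilon,1+\epsilon]\times[-1,1]$ contributes to its mean. This gives
$$\mathbb E[a^Td_k]=-\epsilon-\frac{\Lambda v_1\epsilon}2\left(v_1-\frac{v_2}2\right)+O(\epsilon^2)=\left(\frac{3\sqrt2-4}{16}\Lambda-1\right)\epsilon+O(\epsilon^2),$$
which is positive for a small fixed $\epsilon$. The unit step is rejected with probability $O(1/\epsilon_f)$, so Lemma 4.1 applies for a large fixed $\epsilon_f$. Divergence then holds for every $L$, including values so small that Theorem 3.1 guarantees accuracy $\epsilon/2$ without (2.2).

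### 4.3 Sharpness of the complexity bound

**Remark 4.2.** Each term in (3.9) is needed, already for gradient descent with $\eta=\rho=\frac12$. Let $\xi$ be uniform on $[-\epsilon_f/4,\epsilon_f/4]$, and recompute $f(x_k)$ at each iteration with $\zeta=0$. Then $t_j\in[\frac32\epsilon_f,\frac52\epsilon_f]$. Error terms not mentioned below are zero.

(a) Let $\phi(x)=\frac L2\|x\|^2$ on $\mathbb R^2$, with $L\in\{1,2,4,\dots\}$. Let $e_k\perp x_k$ have a random sign and $\|e_k\|^2=L\epsilon_f$. Then $R(1/L)=\epsilon_f$, so $\alpha_k\ge1/L$. Hence $\|\nabla\phi(x_{k+1})\|\ge L\alpha_k\|e_k\|\ge\sqrt{L\epsilon_f}$ for all $k$.

(b) If $\|\nabla\phi(x_0)\|=\delta_g$ and $b_k=-\nabla\phi(x_0)$, the method never moves.

(c) Let $n=1$ and $e_k=\pm\epsilon_g$. Fix the ratio $\delta_f/\epsilon_f\in(0,\frac14]$ and an integer $j\ge0$. Set $\epsilon=\epsilon_g\delta_f/(2\epsilon_f)$, and then $\epsilon_f=2^{-j-2}(\epsilon_g^2-\epsilon^2)$. At trial points, let $\zeta=\pm\delta_f$ have the sign of $e_k$. On the function $\epsilon x$ we have $R(2^{-j})=2\epsilon_f$. Earlier trials are always rejected, and trial $j+1$ is always acceptable. Trial $j$ is accepted with probability $\frac12\mp\omega$, where $\omega\ge\delta_f/\epsilon_f$ because $t_j-2\epsilon_f$ has a triangular law on $[-\epsilon_f/2,\epsilon_f/2]$. The steps are therefore independent and identically distributed, with mean $2^{-j-1}(\omega\epsilon_g-\frac32\epsilon)>0$. The proof of Lemma 4.1 gives divergence at level $\epsilon$, which is of order $\nu\delta_f/\epsilon_f$.

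We finally show that no algorithm improves the number of gradient estimates over the noise class (3.8). The argument adapts the idea of Arjevani et al. [1] of revealing a hard function with small probability, here with symmetric errors and additional function evaluations.

We use the construction of Carmon, Duchi, Hinder and Sidford [8, Sections 4–5]. For each $N\ge1$, they give a smooth Lipschitz function $F:\mathbb R^N\to\mathbb R$. For a matrix $V\in\mathbb R^{n\times N}$ with orthonormal columns $v_i$, set
$$P(x)=\frac{x}{\sqrt{1+\|x\|^2/(230^2N)}},\qquad\Phi_V(x)=F(V^TP(x))+\frac{\|x\|^2}{10}.$$
These functions have the following properties.

- **(P1)** $\Phi_V(0)-\inf\Phi_V\le12N$, and $\nabla\Phi_V$ is $\ell_0$-Lipschitz for a numerical constant $\ell_0$.
- **(P2)** If $|v_N^TP(x)|<\frac12$, then $\|\nabla\Phi_V(x)\|\ge\frac12$.
- **(P3)** On the set where $|y_i|<\frac12$ for all $i>m$, the value $F(y)$ depends only on $y_1,\dots,y_{m+1}$.

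**Theorem 4.2.** *There is a numerical constant $c>0$ with the following property. Fix $L,\Delta,\epsilon,\epsilon_f>0$ with $\epsilon^2\le cL\Delta$, fix $\tau\in(0,1]$, and let $n$ be large enough. Consider any randomized algorithm that uses at most $cL\Delta/(\tau\epsilon^2)$ gradient estimates and at most $n^{1/4}$ function values. Then there is a problem on $\mathbb R^n$ with*

- *an $L$-Lipschitz gradient and $\phi(0)-\inf\phi\le\Delta$,*
- *function errors uniform on $[-\epsilon_f,\epsilon_f]$, and*
- *symmetric gradient errors that vanish with probability $\tau$,*

*on which the output $x$ satisfies $\|\nabla\phi(x)\|>\epsilon$ with probability at least $\frac12$.*

These errors satisfy (3.8) with $\lambda=1$ and $\nu^2=(\epsilon_f+\epsilon^2)/\tau$. For $L\ge1$ and $\epsilon=C_*\sqrt{L\epsilon_f}$, the lower bound is therefore $\Omega(L\Delta\nu^2\epsilon^{-4})$, which matches Theorem 3.1.

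**Proof.** Let $s=4\ell_0\epsilon/L$, $N=\lfloor L\Delta/(192\ell_0\epsilon^2)\rfloor$ and $\phi(x)=(Ls^2/\ell_0)\Phi_V(x/s)$, with $V$ uniformly distributed. By (P1), $\phi$ has the required Lipschitz constant and gap. For small $c$, we have $N\ge1$, and the algorithm uses at most $N/(4\tau)$ gradient estimates. Let the gradient error at $x$ be zero with probability $\tau$. Otherwise, let it be centered Gaussian with covariance $n^2(1+\|x\|)^2I$. All $O(\cdot)$ terms below refer to $n\to\infty$.

We first run the algorithm against a simulator with a counter $m$, initially zero. Let $\phi_m$ be obtained from $\phi$ by replacing $v_{m+1},\dots,v_N$ with zero.

- A function query returns $\phi_m(x)$ plus uniform noise.
- With probability $1-\tau$, a gradient query returns the Gaussian error alone.
- Otherwise, a gradient query sets $m\leftarrow\min\{m+1,N\}$ and returns $\nabla\phi_m(x)$.

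Given the simulated history and $v_1,\dots,v_m$, each $v_i$ with $i>m$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. Call a point $x$ *good* if $|v_i^TP(x/s)|\le n^{-1/3}$ for all $i>m$, where $m$ is the counter when $x$ is submitted. Since $\|P\|\le230\sqrt N$, Chebyshev's inequality shows that each submitted point is good with probability $1-O(n^{-1/3})$. All queries and the output are thus good with probability $1-O(n^{-1/12})$.

At a good point, the simulated and true answers are close. Noiseless gradients coincide, by (P3). The laws of the Gaussian answers are at total variation distance $O(1/n)$, because $\|\nabla\phi(x)\|=O(1+\|x\|)$. Since $F$ is Lipschitz, $|\phi(x)-\phi_m(x)|=O(n^{-1/3})$, so the laws of the noisy function values are at distance $O(n^{-1/3})$. The true and simulated runs can therefore be coupled so that they coincide, and have a good output, with probability $1-O(n^{-1/12})$.

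By Markov's inequality, the final counter equals $N$ with probability at most $\frac14$. If it is smaller than $N$ and the output is good, then (P2) gives $\|\nabla\phi(x)\|\ge2\epsilon$. This happens with probability at least $\frac34-o(1)$ for a random $V$, and hence with probability at least $\frac12$ for some fixed $V$. ∎

## 5 Conclusion

Under symmetric gradient errors and random function errors, the relaxation $2\epsilon_f$ in the Armijo condition does more than ensure that backtracking stops. It selects steps that average out the gradient errors, at a cost that is optimal over the noise class (3.8). The restart condition (2.2) can break this averaging, because it may treat two opposite errors differently. Restarting on observed decrease preserves it, because an accepted candidate always gains enough to pay for the opposite error.

Our counterexamples use a fixed scaling matrix. We have not determined whether the specific conjugate gradient and L-BFGS recursions tested in [7] fail in the same way under (2.2). Extending Theorem 3.1 to unbounded function errors also remains open.

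## References

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 199:165–214, 2023.

[2] A. Armacki, D. Bajović, D. Jakovetić, and S. Kar. Sharp high-probability rates for nonlinear SGD under heavy-tailed noise via symmetrization. arXiv:2507.09093, 2025.

[3] C. Audet and W. Hare. *Derivative-Free and Blackbox Optimization*. Springer, 2017.

[4] A. S. Berahas, R. H. Byrd, and J. Nocedal. Derivative-free optimization of noisy functions via quasi-Newton methods. *SIAM J. Optim.*, 29:965–993, 2019.

[5] A. S. Berahas, L. Cao, and K. Scheinberg. Global convergence rate analysis of a generic line search algorithm with noise. *SIAM J. Optim.*, 31:1489–1518, 2021.

[6] A. S. Berahas, L. Cao, and K. Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086, 2026.

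[7] A. S. Berahas, M. J. O'Neill, and C. W. Royer. A line search framework with restarting for noisy optimization problems. arXiv:2506.03358, 2025.

[8] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184:71–120, 2020.

[9] R. Chan–Renous-Legoubin and C. W. Royer. A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. *EURO J. Comput. Optim.*, 10:100044, 2022.

[10] X. Chen, Z. S. Wu, and M. Hong. Understanding gradient clipping in private SGD: a geometric perspective. In *NeurIPS*, 2020.

[11] B. Jin, K. Scheinberg, and M. Xie. High probability complexity bounds for adaptive step search based on stochastic oracles. *SIAM J. Optim.*, 34:2411–2439, 2024.

[12] M. Lapucci and D. Pucci. Convergence conditions for stochastic line search based optimization of over-parametrized models. arXiv:2408.03199, 2024.

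[13] C. Paquette and K. Scheinberg. A stochastic line search method with expected complexity analysis. *SIAM J. Optim.*, 30:349–376, 2020.

[14] K. Scheinberg and M. Xie. Stochastic adaptive optimization with unreliable inputs: a unified framework for high-probability complexity analysis. arXiv:2511.19411, 2025.

[15] S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel, and S. Lacoste-Julien. Painless stochastic gradient: interpolation, line-search, and convergence rates. In *NeurIPS*, 2019.

[16] A. Wills and T. Schön. Stochastic quasi-Newton with line-search regularization. arXiv:1909.01238, 2019.
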